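# ADMISSIBLE EXIT BRIDGES TO BOUNDARY POINTS AT INFINITE DISTANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Diffusion losses for boundary value problems can be evaluated along any continuous semimartingale with the correct quadratic variation. If such a process stays inside the domain until it ends at a prescribed boundary point, the boundary datum enters the loss exactly. The drift may be chosen freely, but it must have finite total variation and must steer the process around every obstacle. We ask whether the drift has to be as long, up to a constant, as the shortest route to the endpoint.

In planar Jordan domains it does, with constant one. In every dimension $d\ge3$ it does not. We construct a bounded domain, smooth except at one point $z$, in which every curve ending at $z$ has infinite length. An admissible bridge nevertheless reaches $z$ from inside with probability one, and its expected drift length exceeds the Euclidean distance by an arbitrarily small amount. The drift lies in $L(\log L)^\alpha$ for every $\alpha<3/4$. No drift in $L\log L$ can do the same, in any domain.

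## 1 INTRODUCTION

Stochastic representations allow a partial differential equation to be tested along random paths without computing second derivatives. Anonymous (2026) observes that only the quadratic variation of the path matters for this purpose. For the Laplacian, the *admissible* processes are those of the form

$$Z_t=x+W_t+A_t,\qquad 0\le t\le r,\tag{1}$$

where $W$ is a Brownian motion and $A$ is continuous, adapted and of finite variation, with $A_0=0$. An *exit bridge* in a domain $\Omega$ is such a process whose endpoint $Z_r=z\in\partial\Omega$, the anchor, is fixed in advance. For smooth $\varphi$, Itô's formula gives

$$\frac12\int_0^r\Delta\varphi(Z_t)\,dt=\varphi(z)-\varphi(x)-\int_0^r\nabla\varphi(Z_t)\cdot dZ_t,\tag{2}$$

and the loss is formed by inserting the boundary datum in place of $\varphi(z)$.

The equation holds only in $\Omega$, so the bridge should remain there until time $r$. Anonymous (2026, App. C.3) approximates this by laying a chain of Brownian bridges along a route that avoids the obstacles. The length of that route becomes part of the total variation of $A$. Admissibility also permits drifts that wait for the noise and choose their route accordingly. This raises the question studied here.

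*Which boundary points can anchor a bridge that stays in the domain? In particular, must the drift pay for the shortest route?*

One expects that it must. The noise has mean zero, so it provides no net transport, and near a wall it forces additional steering. The main result of this paper is that this expectation fails in dimension three and higher. A finite amount of drift can take the process through an infinitely long maze with probability one.

### 1.1 Related work

**Diffusion losses.** Admissible processes and exit bridges were introduced by Anonymous (2026), extending the diffusion loss of Nüsken & Richter (2023). That paper discusses how to reduce excursions from the domain. It does not ask when they can be avoided, or how much drift this takes.

**Semimartingales in domains.** Minimizing the total variation of a drift is a singular control problem (Soner & Shreve, 1989). Chen et al. (1993) relate the quasimartingale property of reflected Brownian motion to a finite-perimeter condition. There the steering is prescribed and the endpoint is free. For symmetric diffusions, the forward-backward decomposition of Lyons & Zheng (1988) controls displacement in the intrinsic metric, and Föllmer (1986) provides time reversal for drifts of finite energy. These results suggest a positive answer for square-integrable drifts. Our $L\log L$ theorem is in the same spirit and uses standard tools: a corrector as in Zvonkin (1974) and an occupation estimate as in Krylov (1980). We know of no earlier example in which drift length fails to control intrinsic distance.

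**Intrinsic geometry in the plane.** Jordan domains are nonpositively curved in their intrinsic metric (Bishop, 2008), a fact applied to Brownian couplings by Bramson et al. (2013). Our planar result is a short consequence of it. Smith et al. (2017) prove that a simply connected planar domain has finite intrinsic diameter if and only if every analytic function with bounded derivative on it is bounded. Corollary 2.5 shows that in space, even harmonic functions with bounded gradient can fail to detect an infinite distance.

**Failure of $L^1$ estimates.** The example belongs to the family of endpoint failures that begins with Ornstein (1962). Tracking an iterated microstructure by a martingale is an idea taken from the laminate constructions for such failures (Conti et al., 2005). Here the microstructure must also be realized by disjoint subsets of $\mathbb R^d$, and it must lengthen every curve.

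## 2 THE STEERING DISTANCE

Throughout, $x\in\Omega$ and $z\in\partial\Omega$. The *intrinsic distance* $d_\Omega(x,z)$ is the infimum of the lengths of curves from $x$ to $z$ that lie in $\Omega$ except at $z$. It may be infinite. We write $|A|_r$ for the total variation of $A$ on $[0,r]$.

**Definition 2.1** (Confined bridge)**.** A process (1) with deterministic horizon $r\in(0,1]$ is a *confined bridge* from $x$ to $z$ if, almost surely, $Z_t\in\Omega$ for $t<r$ and $Z_r=z$. The *steering distance* $S_\Omega(x,z)$ is the infimum of $\mathbb E|A|_r$ over all confined bridges from $x$ to $z$.

**Proposition 2.2** (Following a route)**.** *In every domain,*

$$|x-z|\le S_\Omega(x,z)\le d_\Omega(x,z).\tag{3}$$

**Proposition 2.3** (Jordan domains)**.** *If $\Omega\subset\mathbb R^2$ is a bounded Jordan domain, then $S_\Omega(x,z)=d_\Omega(x,z)$. A confined bridge from $x$ to $z$ exists if and only if this number is finite.*

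In higher dimensions, $S_\Omega$ can be close to the left side of (3) while the right side is infinite. To measure the integrability of the drift, put

$$\Phi_\alpha(u):=u\log^\alpha(e+u),\qquad 0\le\alpha\le1.$$

**Theorem 2.4** (An anchor at infinite distance)**.** *Let $d\ge3$ and $\varepsilon>0$. There are a bounded domain $\Omega\subset\mathbb R^d$ and points $x\in\Omega$, $z\in\partial\Omega$ with $|x-z|=1$ such that:*

*(i) $\partial\Omega$ is smooth away from $z$, and $d_\Omega(x,z)=\infty$;*

*(ii) there is a confined bridge from $x$ to $z$, with $dA_t=\beta_t\,dt$, for which*

$$\mathbb E\int_0^r|\beta_t|\,dt\le1+\varepsilon,\qquad \mathbb E\int_0^r\Phi_\alpha(|\beta_t|)\,dt<\infty\quad\text{for all }\alpha<\tfrac34 .$$

*Moreover, the ratio $d_\Omega/S_\Omega$ is unbounded among bounded smooth domains in $\mathbb R^d$.*

The boundary value at $z$ therefore controls the value at $x$, although no curve of finite length joins the two points.

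**Corollary 2.5** (Control by the anchor)**.** *In the domain of Theorem 2.4, every $\psi\in C^2(\Omega)$ that has a limit $\psi(z)$ at $z$ satisfies*

$$|\psi(x)-\psi(z)|\le(1+\varepsilon)\sup_\Omega|\nabla\psi|+\frac r2\sup_\Omega|\Delta\psi|.$$

*Proof.* We may assume that both suprema are finite. Take expectations in (2), applied to $\psi$. □

Slightly more integrability restores the expected answer in every dimension, with no assumption on the domain.

**Theorem 2.6** (Drifts in $L\log L$)**.** *Let $Z$ be a confined bridge from $x$ to $z$ in any domain $\Omega\subset\mathbb R^d$, with $dA_t=\beta_t\,dt$. Then*

$$d_\Omega(x,z)\le C_d\Big(\sqrt r+\mathbb E\int_0^r\Phi_1(|\beta_t|)\,dt\Big).\tag{4}$$

*If the integral is merely finite with positive probability, then still $d_\Omega(x,z)<\infty$.*

*Remark 2.7* (Sharpness). On the Lebesgue scale the two theorems are complementary. For $d\ge3$ and $p\ge1$, the condition $\mathbb E\int|\beta|^p\,dt<\infty$ forces the anchor to lie at finite distance if and only if $p>1$.

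The remaining proofs are given in App. B.

## 3 THE CONSTRUCTION

We first work with an idealized process that feels no noise while it is being steered. The noise is restored in App. B.3.

**Definition 3.1** (Tour)**.** A *tour* from $p$ to $q$ in a compact set $K$ is a random continuous path in $K$ made of almost surely finitely many steps, each chosen on the basis of the preceding ones. A *move* follows a rectifiable curve. A *wait* follows fresh Brownian increments up to a stopping time. The *cost* of the tour is the expected total length of its moves.

**Definition 3.2** (Link)**.** A *link* of span $l$ is a compact set

$$K\subset\{y:\ 0\le y^1\le l,\ |y-y^1e_1|\le l\}$$

together with a tour in $K$ from $p=0$ to $q=le_1$. It has *height $H$ at resolution $\rho\le l/4$* if there is a function $f:K\to[0,H]$ such that

$$\begin{gathered}f=0\ \text{ where } y^1\le\rho,\qquad f=H\ \text{ where } y^1\ge l-\rho,\\ |f(y)-f(y')|\le2|y-y'|\ \text{ whenever } |y-y'|\le\rho.\end{gathered}\tag{5}$$

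Rigid images of links are also called links.

The function $f$ certifies that a curve from $p$ to $q$ in a thin neighborhood of $K$ has length at least of order $H$. The core of the paper is the existence of links with bounded cost and large height.

**Proposition 3.3** (Long links of bounded cost)**.** *Let $d\ge3$. For every sufficiently large integer $M$ there is a link of span $1$ and cost at most $C_d$ that has height $M^{3/2}/(5\log^3M)$ at resolution $e^{-M^2}$.*

The link is built by repeatedly replacing a segment with a row of $M$ cubical *rooms*, at spacing comparable to $L=\sqrt M\log M$. Consecutive rooms are joined by many segments, which we call *wires*. Within a room, wires arrive on one family of parallel hyperplanes and depart from another, at distance one from the first. Every curve must cover this distance in every room. The tour covers it at no cost by waiting, and then takes the wire nearest to where the noise has brought it. After the last room, long wires gather all branches at one point.

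This replacement adds about $M^{-1/2}$ to the height per unit span, and it leaves the expected total span of the wires used almost unchanged. It can therefore be repeated on every wire. The limitation is that the gathering wires must have equal heights, whereas their spans differ by a relative amount of order $1/M$. These differences accumulate like a martingale, which permits about $M^2$ repetitions. Up to logarithms, the height is then $M^2\cdot M^{-1/2}=(M^2)^{3/4}$.

*Remark 3.4* (The role of the dimension). Wires must pass one another and reach the interior of a room without dividing it. This is where $d\ge3$ is used.

## 4 CONCLUSION

In planar Jordan domains, the cheapest confined bridges follow shortest routes. From dimension three on, admissible processes reach boundary points that no rectifiable route reaches, and the Euclidean distance is the best universal lower bound on their expected drift length. The effect requires drifts that are barely integrable, and it disappears in $L\log L$.

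## A SETTING AND NOTATION

A domain is an open connected set. We write $|\cdot|$ for the Euclidean norm, $y^1$ for the first coordinate of $y$, and $P_s=e^{s\Delta/2}$. Positive constants $c,C,C_0,C_1$ depend only on $d$, and $c,C$ may change from line to line. A continuous semimartingale remains one in its own filtration, with the same quadratic variation. The laws of our bridges therefore satisfy the admissibility condition of Anonymous (2026, equation (8)) with $\sigma=I$.

Three operations on links are used.

1. The height and the resolution may be decreased.
2. A dilation multiplies span, cost, height and resolution by the same factor.
3. *Thinning by $N$* places $N$ copies, each scaled by $1/N$, end to end. It preserves span, cost and height, divides the resolution by $N$, and gives a set within distance $l/N$ of the axis. The functions $f$ of the copies, shifted by constants, fit together because of the first line of (5).

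## B PROOFS

### B.1 Following a guide

Let $(U_\theta)_{\theta\in\mathbb R}$ be stationary, with independent coordinates that are Brownian motions conditioned to stay in $(-d^{-1/2},d^{-1/2})$ (Knight, 1969). With $\nu=\pi\sqrt d/2$, each coordinate has drift $-\nu\tan(\nu u)$ and stationary density proportional to $\cos^2(\nu u)$. Thus $|U|<1$, the diffusion matrix of $U$ is $I$, and its drift $b(U)$ is square integrable.

Consider a continuous guide $\Xi_t$ and radius $R_t>0$, jointly independent of $U$. At each time, either the guide is waiting and $R$ is constant, or both evolve absolutely continuously. Set

$$Z_t=\Xi_t+R_tU_{\theta(t)},\tag{6}$$

where $\dot\theta=0$ during waits and $\dot\theta=R^{-2}$ otherwise. In both regimes $Z$ has quadratic covariation $I\,dt$, so its martingale part is a Brownian motion. Its drift is zero during waits, and otherwise

$$\beta=\dot\Xi+\dot R\,U+b(U)/R.\tag{7}$$

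Given the guide and the radius, $U_{\theta(t)}$ has the stationary law. Also $\Phi_\alpha(uv)\le v^2\Phi_\alpha(u)$ for $v\ge1$. Hence

$$|\dot\Xi_t|+|\dot R_t|\le1/R_t\quad\Longrightarrow\quad\mathbb E\big[\Phi_\alpha(|\beta_t|)\mid\Xi,R\big]\le C\,\Phi_\alpha(1/R_t).\tag{8}$$

We allow $R$ to tend to zero at the initial and final times. Then $Z$ agrees with $\Xi$ at those times, and it has the form (1) on the closed interval provided $\int|\beta|\,dt<\infty$.

*Proof of Proposition 2.2.* If $\mathbb E|A|_r<\infty$, then $z-x=\mathbb EA_r$, which gives the lower bound. For the upper bound, let $\gamma:[0,l]\to\Omega\cup\{z\}$ be a unit-speed route. For small $\eta>0$, take the guide $\gamma(s)$, the radius $R=\eta\min\{s,\operatorname{dist}(\gamma(s),\partial\Omega)\}$, and the time parametrization $dt=\eta R\,ds$. Then (6) is a confined bridge, and (7) gives $\mathbb E|A|_r\le(1+C\eta)l$. □

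### B.2 Proof of Proposition 3.3

Fix a large $M$ and put

$$L=\sqrt M\log M,\qquad \eta=M^{-3},\qquad\kappa=2\log M,$$

$$\lambda_k=\frac k{2L},\qquad c_k(h)=4\,e^{C_1k\kappa^2/M^2}\cosh\big(\kappa(h-2)\big).$$

For suitable $C_0\ge3$ and $C_1$, we prove the following by induction on $k$.

**Claim.** *For $0\le k\le M^2$ and $h\in[\frac12,4]$ there is a link of span $h$ and cost at most $c_k(h)$ that has height $\lambda_k$ at resolution $M^{-C_0(k+1)}$.*

The proposition follows by taking $k=\lfloor M^2/\log^2M\rfloor$ and $h=2$, and dilating by $\frac12$.

For $k=0$, a segment suffices. If $|h-2|\ge1$, use a square wave from $p$ to $q$ with $2M^2$ equally spaced transverse strokes of length $\frac12$, starting and ending with a piece of the axis. Let $f$ be the transverse length traversed. This link has height $M^2\ge\lambda_k$ at resolution $M^{-3}$, and moving along it costs $M^2+h\le2M^2\le c_k(h)$.

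It remains to pass from $k$ to $k+1$ when $h\in[1,3]$. We build a link from $p=0$ to $q=2MLh\,e_1$ and shrink it by the factor $2ML$ at the end.

**Step 1: rooms and wires.** For $1\le i\le M$, let $y_i=ihL\,e_1$ and

$$Q_i=y_i+[-L/4,L/4]^d,\qquad G_i=\{\xi\in(i+2\mathbb Z)\times\eta\mathbb Z^{d-1}:|\xi|\le L/5\}.$$

Let $Q_0$ and $Q_{M+1}$ be the closed balls of radius $10\eta$ centered at $p'=10\eta e_1$ and $q'=q-10\eta e_1$. The sets $Q_0,\dots,Q_{M+1}$ are the rooms. The wires are the following segments, each with an assigned weight:

- $[p',y_1]$, of weight $L$;
- $[y_i+\xi,\ y_{i+1}+\xi]$ for $1\le i<M$ and $\xi\in G_i$, of weight $L$;
- $[y_M+\xi,\ q']$ for $\xi\in G_M$, of weight $ML$.

We call wires of the last kind *long* and the others *short*. There are $J\le M^C$ wires in all.

Translate the wires one after another, each by a vector of length at most $\eta$, so that their mutual distances are at least $s=c\eta/J$. This is possible for the following reason. The translations that bring one segment within distance $s$ of another lie in the $s$-neighborhood of a parallelogram. Since $d\ge3$, they occupy a fraction at most $Cs/\eta$ of the ball of radius $\eta$, and for small $c$ fewer than $J$ such sets cannot cover it.

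Denote the translated wires by $I_j$, their weights by $m_j$, and put $h_j=\operatorname{length}(I_j)/m_j$. Then

$$h_j=h+O(\eta)\ \text{ for short wires},\qquad h_j=h-\frac{\xi^1}{ML}+O(M^{-2})\ \text{ for long wires}.\tag{9}$$

In particular $h_j\in[\frac12,4]$. Choose $\delta$, a fixed negative power of $M$, so small that

$$\delta\le\frac s{20J},\qquad 2J\delta\log\frac{10ML}\delta\le\eta M^{-3}.\tag{10}$$

The *tube* $O_j$ is the open $\delta$-neighborhood of $I_j$.

**Step 2: the set.** Take the link of level $k$ and span $h_j$. Dilate it by $m_j$, thin it by $N=\lceil8ML/\delta\rceil$, and place it along $I_j$. The resulting set $K_j$ lies within $\delta/2$ of $I_j$. It has cost at most $m_jc_k(h_j)$ and height $m_j\lambda_k$ at resolution

$$\rho:=M^{-C_0(k+1)}/N<\delta/2.$$

Prolong $I_j$ at each end by a segment of length $\delta$, called a *stub*, which reaches $\partial O_j$. Let $K$ be the union of all sets $K_j$, all stubs, and $\bigcup_iQ_i\setminus\bigcup_jO_j$. It is compact and lies in the cylinder required by Definition 3.2.

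**Step 3: the height.** Let $\omega$ be the $2$-periodic function that equals $0$ within $\frac14$ of the even integers, equals $1$ within $\frac14$ of the odd integers, and is affine in between. On the parts of the rooms outside the tubes, set

$$f(y)=\begin{cases}0,&y\in Q_0,\\ iL\lambda_k+(i-1)+\omega\big(y^1-y_i^1-(i-1)\big),&y\in Q_i,\ 1\le i\le M,\\ 2ML\lambda_k+M,&y\in Q_{M+1}.\end{cases}$$

By the parity condition in $G_i$, the $\omega$-term equals $0$ near each arrival in $Q_i$ and $1$ near each departure. So $f$ is constant near the outer end of each stub, and we extend it to the stub by that constant. The values on the two stubs of wire $j$ differ by exactly $m_j\lambda_k$. On $K_j$ we use its own function from (5), shifted by the value on its initial stub.

To verify the second line of (5), take two points of $K$ at distance at most $\rho$. There are four possibilities.

- Both lie in one room outside the tubes. Then we use that $\omega$ is $2$-Lipschitz.
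- Both lie in one $K_j$ or in one stub. Then the bound holds by construction.
- One lies in a stub and the other in its room. Then the values agree.
- One lies in a stub and the other in the adjacent $K_j$. Then the values agree, by the first line of (5) for $K_j$.

No other case occurs. Different rooms are far apart, different tubes are at distance at least $s-2\delta$, and $K_j$ is at distance at least $\delta/2$ from the complement of $O_j$.

The first line of (5) holds because the tubes stay at least $8\eta$ from the two end hyperplanes. Thus $K$ has height

$$2ML\lambda_k+M=2ML\lambda_{k+1}.$$

After shrinking, the resolution is at least $M^{-C_0(k+2)}$, provided $C_0$ is chosen with $2MLN\le M^{C_0}$.

**Step 4: the tour.** To move between two points of a room, follow the straight segment and replace each chord through a tube by an arc on the surface of that tube. Following a meridian and then a parallel gives an arc at most $C$ times as long as the chord and within $2\delta$ of it. For all moves below, these chords are more than $2\delta$ from the boundary of the room, so the move stays in $K$. To *take* a wire means to move along its initial stub, perform the tour of $K_j$, and move along its final stub.

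Let $X$ be a Brownian motion started at $0$, independent of the tours of the $K_j$. Put $T_0=0$, and let $T_i$ be the first time after $T_{i-1}$ at which $X^1$ has changed by $1$. Then $X^1_{T_i}\in i+2\mathbb Z$.

The tour moves from $p$ to the first wire and takes it. It arrives in $Q_i$ within $C\eta$ of $y_i+X_{T_{i-1}}$, and it waits there using the increments of $X$ on $[T_{i-1},T_i]$. Whenever it is on some $\partial O_j$ during this wait, it makes a *kick*, which is a move of length $\delta$ directly away from $I_j$. At time $T_i$ it moves to the wire labeled by a point of $G_i$ nearest to $X_{T_i}$ and takes that wire. From the end of the long wire it moves to $q$.

The tour *fails* if $|X|$ reaches $L/6$, or if the kicks in one room reach total length $\eta$. After a failure it does no more waiting in the rooms $Q_i$. It moves to a fixed departing wire in the current room and in each later room, and takes those wires.

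Without failure, the moves outside the sets $K_j$ have total length at most $CM\eta$. With failure, their length is at most $CML$. In both cases the tour takes $M$ short wires and one long wire.

**Step 5: failure is rare.** The time $T_M$ is a sum of $M$ independent, identically distributed variables with mean $1$ and exponential tails. Hence

$$\mathbb P\Big(\sup_{t\le T_M}|X_t|\ge L/6\Big)\le\mathbb P(T_M>2M)+Ce^{-cL^2/M}\le Ce^{-c\log^2M}.$$

To count kicks, put $d_j=\operatorname{dist}(\cdot,I_j)$ and $\Psi=\sum_j\log d_j$. Off $I_j$, the function $d_j$ is locally $C^{1,1}$, with $|\nabla d_j|=1$ and $\Delta d_j\ge(d-2)/d_j$. Therefore

$$\Delta\log d_j\ge(d-3)/d_j^2\ge0,$$

and $\Psi$ evolves as a submartingale between kicks. By (10), each kick increases $\Psi$ by at least $\log2-2J\delta/s\ge\frac12$. The oscillation of $\Psi$ on the part of a room outside the tubes is at most $J\log(10ML/\delta)$.

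By optional stopping, the expected number of kicks in one room is thus at most $2J\log(10ML/\delta)$. By (10), their expected total length is at most $\eta M^{-3}$. Markov's inequality and a union bound over the rooms give

$$\mathbb P(\text{failure})\le CM^{-2}.\tag{11}$$

**Step 6: the cost.** Let $\xi$ be the label of the long wire taken, and let $h+\zeta$ be its value of $h_j$. Without failure, $\xi^1=X^1_{T_M}$. The latter variable has mean zero and is bounded by $M$, so (11) gives $|\mathbb E\xi^1|\le C/M$. By (9),

$$|\zeta|\le C/M,\qquad|\mathbb E\zeta|\le C/M^2.$$

Since $|c_k'|\le\kappa c_k$ and $c_k''=\kappa^2c_k$, Taylor's formula yields

$$\mathbb E\,c_k(h+\zeta)\le c_k(h)\,(1+C\kappa^2/M^2).$$

The same bound holds for $c_k(h_j)$ on each short wire. The weights of the wires taken sum to $2ML$. Using Step 4, (11) and $c_k\ge4$, the cost divided by $2ML$ is at most

$$c_k(h)(1+C\kappa^2/M^2)+C\eta+CM^{-2}\le c_k(h)\,e^{C_1\kappa^2/M^2}=c_{k+1}(h)$$

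for a large enough $C_1$, independent of $k$ and $M$. This proves the claim. □

### B.3 Proof of Theorem 2.4

**Step 1: a deadline.** Take the link of Proposition 3.3, with resolution $\rho$. It has bounded diameter and bounded cost. Itô's formula for the squared distance from $p$ then shows that the expected total waiting time is at most $C$.

Every point visited by the tour lies in the connected component of $K$ that contains $q$. Cover this component by grid cubes of diameter $\rho/20$. At most $C\rho^{-d}$ of them meet it, and their union is connected. So each visited point is joined to $q$ by a polygon of length at most $C\rho^{-d}$ that stays within $\rho/10$ of $K$.

Abandon the tour when its length of moves plus its waiting time reaches $\rho^{-d}$, and finish along such a polygon. By Markov's inequality this happens with probability at most $C\rho^d$. The modified tour still has cost at most $C$. Its length of moves and its waiting time are now always at most an integer $N\le C\rho^{-d}$.

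**Step 2: the domain.** For $n\ge n_0$, with $n_0$ large, apply Step 1 with $M=2^n$. Write

$$\rho_n=e^{-4^n},\qquad N_n=\lceil C\rho_n^{-d}\rceil,\qquad a_n=5\,(n\log2)^3\,2^{-3n/2}.$$

Dilate the link by $a_n$ and thin it by $N_n$. The result $K_n$ has span $a_n$ and height $1$ at resolution $\rho_n'=a_n\rho_n/N_n$. Performing the modified tour in each of its $N_n$ copies costs at most $Ca_n$. The total length of moves is always at most $a_nN_n$, and the total waiting time is always at most $a_n^2$. For large $n_0$, the numbers $\rho_n'$ decrease, and

$$a_n/3\le a_{n+1}\le a_n/2,\qquad\rho_n'<a_{n+1}.$$

Along the first axis, place end to end a segment starting at $x$, a closed ball $B_{n_0}$, the link $K_{n_0}$, a closed ball $B_{n_0+1}$, the link $K_{n_0+1}$, and so on. Here $B_n$ has radius $a_n$. These sets accumulate at a point $z$, and the length of the segment is chosen so that $|x-z|=1$.

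Let $\Omega_0$ be the union of the open $\rho_n'/4$-neighborhoods of the sets $B_n\cup K_n$, with the initial segment included in the set for $n=n_0$. Define $F\subset\Omega_0$ in the same way with closed $\rho_n'/5$-neighborhoods. Then $F$ is connected and relatively closed in $\mathbb R^d\setminus\{z\}$. Choose a smooth function $\chi$ on $\mathbb R^d\setminus\{z\}$ that equals $1$ on $F$ and vanishes outside $\Omega_0$. For a regular value $v\in(0,1)$, let $\Omega$ be the component of $\{\chi>v\}$ containing $F$. This domain is bounded, has $z$ on its boundary, and is smooth away from $z$.

**Step 3: infinite distance.** Fix $n>n_0$. A curve from $x$ to $z$ in $\Omega$ has a subarc crossing the slab between the centers of $B_n$ and $B_{n+1}$. Suppose that this subarc has finite length $\ell$. It stays within $\rho_n'/4$ of $B_n\cup K_n\cup B_{n+1}$.

Extend the function $f$ of $K_n$ by $0$ on $B_n$ and by $1$ on $B_{n+1}$. The second line of (5) remains valid. Cut the subarc into at most $2\ell/\rho_n'+1$ pieces of length at most $\rho_n'/2$. Replace the endpoints of the pieces by nearest points of $B_n\cup K_n\cup B_{n+1}$. Consecutive points are then at distance at most $\rho_n'$, the first lies in $B_n$, and the last lies in $B_{n+1}$. Thus

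$$1\le2\rho_n'\,(2\ell/\rho_n'+1),$$

and so $\ell\ge\frac15$. There are infinitely many slabs, which proves (i).

**Step 4: the bridge.** We use (6). Stage $n$ lasts exactly $3a_n^2$. It begins with the guide at the center of $B_n$ and with $R=a_n$, and it consists of four phases:

1. Shrink $R$ to $R_n:=\rho_n'/10$ at speed $1/R$.
2. Move the guide to $K_n$, perform the modified tours, and move to the center of $B_{n+1}$. All moves have speed $1/R_n$.
3. Increase $R$ to $a_{n+1}$ at speed $1/R$.
4. Keep the guide and the radius fixed until the stage ends, with $U$ still running.

Phases 1 and 3 together take time at most $a_n^2$. The waits take at most $a_n^2$, and the moves take at most $R_na_n(N_n+2)\le a_n^2$. The deadline is therefore always met. Throughout the stage, $Z$ remains in $F$.

Outside waits, $\int dt/R$ is the sum of the length of the moves, the variation of $R$, and at most $3a_n^2/a_{n+1}$ from phase 4. Its expectation is at most $Ca_n$. Since $\log(e+1/R_n)\le C4^n$, (8) gives

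$$\mathbb E\int_{\text{stage }n}\Phi_\alpha(|\beta_t|)\,dt\le Ca_n4^{\alpha n}\le Cn^3\,2^{(2\alpha-3/2)n}.\tag{12}$$

This is summable for every $\alpha<3/4$.

Before stage $n_0$, start the guide at $x$ and increase $R$ from $0$ to $R_{n_0}$ at speed $1/R$. Next, move the guide straight to the center of $B_{n_0}$ in time $a_{n_0}R_{n_0}$. Then increase $R$ to $a_{n_0}$ at speed $1/R$. By (7) and (8), this part has expected drift length at most $1+Ca_{n_0}$, and its expected $\Phi_1$-integral is finite.

The total duration $r$ is deterministic, and it is at most $1$ for large $n_0$. We have $Z_t\in\Omega$ for $t<r$ and $Z_t\to z$ as $t\uparrow r$. By (12) with $\alpha=0$,

$$\mathbb E|A|_r\le1+C\sum_{n\ge n_0}a_n\le1+\varepsilon$$

for large $n_0$. Hence $Z$ has the form (1) on the closed interval $[0,r]$, and (ii) follows.

**Step 5: smooth domains.** Stop the construction at a ball $B_m$, which gives a bounded smooth domain. From the center of $B_m$, move the guide straight to a nearest boundary point $z_m$, while shrinking $R$ linearly in arc length to zero, at combined speed $1/R$. This takes time at most $Ca_m^2$ and adds at most $Ca_m$ to the expected drift length. So $S_\Omega(x,z_m)$ stays bounded as $m\to\infty$, whereas Step 3 gives $d_\Omega(x,z_m)\ge(m-n_0-2)/5$. □

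### B.4 Proof of Theorem 2.6

We use two classical facts (Stein, 1993, Ch. IV). Second-order Riesz transforms map $L^\infty$ boundedly into BMO. By the John–Nirenberg inequality, a function $v$ of BMO norm at most $1$ satisfies $\int_Qe^{c|v-v_Q|}\le C$ on every unit cube $Q$, where $v_Q$ is its mean on $Q$.

**Lemma B.1.** *Let $Z=x+W+\int\beta\,dt$ and $a\in(0,1]$. If $\tau\le a^2$ is a stopping time with $Z_t\in\Omega$ for all $t\le\tau$, then*

$$\mathbb E\,d_\Omega(x,Z_\tau)\le C\Big(a+\mathbb E\int_0^\tau\Phi_1(|\beta_t|)\,dt\Big).$$

*Proof.* Assume that the right side is finite. Brownian scaling and the inequality $\Phi_1(au)\le a\Phi_1(u)$ reduce the statement to $a=1$. By stopping and Fatou's lemma, we may assume that $Z$ stays in a compact set $K\subset\Omega$.

Mollifying $d_\Omega(x,\cdot)$ gives a function $f$ that is smooth near $K$, with $|\nabla f|\le1$ and $|f-d_\Omega(x,\cdot)|\le1$ there. Choose $g\in C_c^\infty(\mathbb R^d,\mathbb R^d)$ with $|g|\le1$ and $g=\nabla f$ near $K$, and set

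$$u=\frac12\int_0^1\operatorname{div}P_sg\,ds.$$

Since $|\operatorname{div}P_sg|\le Cs^{-1/2}$, we have $|u|\le C$. Also $\Delta u=\operatorname{div}P_1g-\operatorname{div}g$, so $|\Delta(f+u)|\le C$ on $K$. Itô's formula for $f+u$ gives

$$\mathbb E\,d_\Omega(x,Z_\tau)\le C+\mathbb E\int_0^\tau\big(1+|\nabla u(Z_t)|\big)|\beta_t|\,dt.\tag{13}$$

The field $\nabla u=-\nabla\Delta^{-1}\operatorname{div}(g-P_1g)$ has BMO norm at most $C$. Its means on unit cubes are at most $C$, because $|u|\le C$. For small $c$, the smooth function

$$\psi=\exp\big(c\sqrt{1+|\nabla u|^2}\big)$$

therefore satisfies $\|\psi\|_{L^{2d}(Q)}\le C$ on every unit cube. Hölder's inequality, summed over a tiling by unit cubes, gives $|P_s\psi|\le Cs^{-1/4}$ and $|\nabla P_s\psi|\le Cs^{-3/4}$ for $s\le1$.

Hence $w=\int_0^1P_s\psi\,ds$ satisfies $|w|+|\nabla w|\le C$ and $\frac12\Delta w=P_1\psi-\psi$. Itô's formula for $w$ yields

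$$\mathbb E\int_0^\tau\psi(Z_t)\,dt\le C\Big(1+\mathbb E\int_0^\tau|\beta_t|\,dt\Big).\tag{14}$$

Finally, Young's inequality gives $c|\nabla u|\,|\beta|\le\psi+\Phi_1(|\beta|)$. Insert this into (13) and use (14). □

To prove the theorem, put $t_n=r(1-4^{-n})$ and let $\tau\le r$ be a stopping time. Apply the lemma conditionally at each time $t_n$, with $a=2^{-n}\sqrt r$, and sum over $n\ge0$:

$$\mathbb E\sum_nd_\Omega(Z_{t_n\wedge\tau},Z_{t_{n+1}\wedge\tau})\le C\Big(\sqrt r+\mathbb E\int_0^\tau\Phi_1(|\beta_t|)\,dt\Big).$$

On $\{\tau=r\}$ the sum is at least $d_\Omega(x,z)$. Indeed, if the sum is finite, then nearly shortest curves between consecutive points concatenate to a route ending at $z$. Taking $\tau=r$ proves (4).

For the second assertion, stop when the integral reaches $m$. The right side is then finite, and $\{\tau=r\}$ has positive probability for large $m$. □

### B.5 Proof of Proposition 2.3

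For $y\in\Omega$, the function $d_\Omega(\cdot,y)$ is locally $1$-Lipschitz and convex along segments in $\Omega$. For simple polygons, convexity holds because the intrinsic metric is CAT(0) (Bishop, 2008). It passes to $\Omega$ by exhaustion with simple polygons.

Let $\phi$ map the unit disc $\mathbb D$ conformally onto $\Omega$. By Carathéodory's theorem it extends to a homeomorphism of the closures, and we normalize $\phi(0)=x$ and $\phi(1)=z$. Fix $\varepsilon>0$. By the length-area inequality there are radii $1>u_n\downarrow0$ such that the crosscuts

$$\Gamma_n=\phi\big(\mathbb D\cap\{|w-1|=u_n\}\big)$$

have lengths $\ell_n$ with $\sum_n\ell_n\le\varepsilon$. Both facts are in Pommerenke (1992, Ch. 2).

Choose $y_n\in\Gamma_n$ and put $s_n=d_\Omega(x,y_n)$. Every curve from $x$ to $y_{n+1}$ meets $\Gamma_n$, so $s_{n+1}\ge s_n+d_\Omega(y_n,y_{n+1})-2\ell_n$. Summing, and using $y_n\to z$, gives

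$$d_\Omega(x,z)\le\sup_ns_n+2\varepsilon.\tag{15}$$

A confined bridge hits $\Gamma_n$ at a stopping time $\sigma<r$. Fix a compact set $K\subset\Omega$ containing a neighborhood of $x$. Let $v$ be a mollification of $d_\Omega(\cdot,y_n)$ with error at most $\varepsilon$ on $K$. Then $\Delta v\ge0$ and $|\nabla v|\le1$ on $K$. On the event that $Z$ stays in the interior of $K$ up to time $\sigma$, Itô's formula gives

$$s_n\le\ell_n+2\varepsilon+|A|_r-Y.$$

Here $Y$ is the integral $\int\nabla v\cdot dW$, stopped at $\sigma$ or on leaving the interior of $K$. It has mean zero and variance at most $r$. Integrate over the intersection of this event with any event $E$, and let $K$ increase to $\Omega$. We obtain

$$s_n\,\mathbb P(E)\le3\varepsilon+\mathbb E\big[|A|_r\mathbf 1_E\big]+\sqrt{r\,\mathbb P(E^c)}.$$

With $E=\{|A|_r\le m\}$ for large $m$, this and (15) show that $d_\Omega(x,z)<\infty$. With $E$ the whole space, they give $d_\Omega(x,z)\le\mathbb E|A|_r+5\varepsilon$. Proposition 2.2 supplies the converse statements. □

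## C SCOPE AND OPEN DIRECTIONS

Two cases are not settled here. For $d\ge3$, Theorems 2.4 and 2.6 leave open drifts in $L(\log L)^\alpha$ with $3/4\le\alpha<1$. In the plane, Proposition 2.3 covers Jordan domains only, and we do not know whether $d_\Omega\le CS_\Omega$ holds for all planar domains.

The results concern what admissibility permits. The bridge of Theorem 2.4 is defined through stopping times and has no closed-form sampler, and we claim no numerical advantage for it.
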